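# The Exact Threshold for Approximate Pure Equilibria in Tullock Contests

Claude

*Autonomous unpublished manuscript*

## Abstract

A Tullock contest with increasing returns need not have a pure Nash equilibrium (PNE), and the approximation scheme of He et al. (2024) is guaranteed to succeed only when one exists. We determine exactly how far this assumption can be removed. For contests with a unit prize, linear effort costs and elasticities at most $r>1$, we identify a threshold $\varepsilon^*(r)$ for additive approximation, given by an explicit max-min over two scalars.

- **Impossible Regime:** A contest with two contestants of elasticity $r$ has no $\varepsilon$-PNE for any $\varepsilon<\varepsilon^*(r)$.
- **Guaranteed Regime:** Every contest with elasticities at most $r$, whatever its size and efficiencies, has an $\varepsilon^*(r)$-PNE in which all but two contestants best respond exactly. For fixed rational $r$ and bounded parameters, an $(\varepsilon^*(r)+\eta)$-PNE can be computed in time polynomial in the input length and $\log(1/\eta)$, however many contestants have medium elasticity.

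Numerically, $\varepsilon^*(2)\approx0.042$. The threshold is $\Theta((r-1)^2)$ as $r\to1$ and $\frac12-\frac{\ln r}{r}+O(\frac1r)$ as $r\to\infty$. We also find the exact threshold for the sum of the contestants' regrets.

## 1 Introduction

In the contest of Tullock (1980), each participant pays for effort and wins a prize with probability proportional to what that effort produces. The model is used for lobbying, research races and proof-of-work mining. When production has increasing returns, a contestant either competes at a substantial scale or stays out. This jump can destroy pure equilibria.

He et al. (2024) study the resulting computational problem for heterogeneous contestants. They trace its hardness to the number of contestants with *medium elasticity*, meaning elasticity in $(1,2]$. They also give a fully polynomial-time approximation scheme (FPTAS). It finds an $\varepsilon$-PNE provided that an exact PNE exists and the medium elasticities are bounded away from one. A natural improvement would be a guarantee for every instance. For which $\varepsilon$ is that possible?

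We answer this question for every cap $r>1$ on the elasticities. First, we construct a two-contestant instance in which, at every pure profile, someone can gain at least $\varepsilon^*(r)$. Below this accuracy no algorithm can dispense with the existence assumption, whatever its running time. Second, we prove that no instance is worse, even with many contestants and a mixture of small, medium and large elasticities. The proof is constructive and avoids the subset selection behind the hardness results.

The second step is the harder one. We find a profile in which only one contestant is dissatisfied, and then shift part of that contestant's regret to a rival who holds a majority of production. Three comparison lemmas show that neither of them fares worse than in the two-contestant example.

**Related Literature.** The closest work is He et al. (2024), whose model and notion of approximation we adopt. Like them, we rely on the share functions of Cornes and Hartley (2005). Failure of exact existence is classical: Nti (1999) gives the condition for two contestants, and Baye, Kovenock and de Vries (1994) study mixed equilibria for elasticities above two. Iskakov, Iskakov and Zakharov (2014) recover existence through a different solution concept. To our knowledge, the worst-case regret of the best pure profile has not been determined before.

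Liu, Oudjane and Wan (2022) obtain approximate pure equilibria in large nonconvex aggregative games from the Shapley–Folkman lemma. Their bound is small when each player has little influence on the others, which can fail in a contest of any size. Bichler, Ghosh and Sahitaj (2026) compute mixed equilibria of contests with discrete efforts. For integer ranges and convex costs, at most two of their players randomize. Our profiles are pure, and the obstacle is nonconvexity.

We borrow three ideas. The sweep in Lemma 3 adapts the construction of Novshek (1985) for Cournot competition. Holding one contestant exactly at its entry threshold comes from the two-player semi-mixed equilibrium of Wang (2010). The separation of total regret in Section 4 reflects the known fact that two-player contests are strategically zero-sum, in the sense of Moulin and Vial (1978).

## 2 The Tullock Contest and Overview of Our Results

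There are $n\ge2$ contestants and a prize of value one. Contestant $i$ has efficiency $a_i>0$ and elasticity $r_i>0$. Effort $x_i\ge0$ produces $a_ix_i^{r_i}$, and the payoff is
$$u_i(\boldsymbol x)=\frac{a_ix_i^{r_i}}{\sum_j a_jx_j^{r_j}}-x_i .$$
The denominator is the *aggregate production* $A$, and the fraction is $i$'s *share*. If all efforts are zero, each share is $1/n$.

**Definition 1 (Regret).** The regret of $i$ is $R_i(\boldsymbol x)=\sup_{x_i'\ge0}u_i(x_i',\boldsymbol x_{-i})-u_i(\boldsymbol x)$. A profile is an $\varepsilon$-PNE if every regret is at most $\varepsilon$.

Throughout, $r>1$ is an upper bound on all elasticities. Put
$$q=\frac1r,\qquad p=1-q,\qquad z_*=(r-1)^{q},\qquad \kappa=\frac p{z_*}=p^pq^q,\qquad \zeta=\min\{1,z_*\},$$
$$f(z)=\frac{z^r}{1+z^r},\qquad V(b)=\sup_{z\ge0}\,\bigl(f(z)-bz\bigr),$$
$$G(z)=\kappa z-f(z),\qquad H(c,z)=V(c\kappa z)+c\kappa-1+f(z).$$
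As Section 4 shows, $G$ and $H$ are the regrets of a weak and a strong contestant when the strong one produces just enough to deter entry.

**Definition 2 (Thresholds).**
$$\varepsilon^*(r)=\max_{0\le c\le\zeta}\ \min_{0\le z\le\zeta}\ \max\{G(z),H(c,z)\},\qquad \gamma(r)=\max_{0\le z\le z_*}G(z).$$

> **Summary of Main Results.** Consider all Tullock contests with elasticities at most $r$.
>
> - **Largest regret.** They all have an $\varepsilon$-PNE if and only if $\varepsilon\ge\varepsilon^*(r)$ (Theorems 1 and 3).
> - **Total regret.** They all have a pure profile with $\sum_iR_i\le\varepsilon$ if and only if $\varepsilon\ge\gamma(r)$ (Theorem 2).
> - **Computation.** For fixed rational $r$ and bounded parameters, an $(\varepsilon^*(r)+\eta)$-PNE can be found in time polynomial in the input length and $\log(1/\eta)$ (Theorem 4).

We abbreviate the thresholds to $\varepsilon^*$ and $\gamma$, and write $\operatorname{odds}(t)=t/(1-t)$.

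## 3 Warm-up: Useful Properties of Best Responses and of the Threshold

### 3.1 Best-Response Shares

For $r_j>1$, put $q_j=1/r_j$ and $p_j=1-q_j$. The exit and entry thresholds of $j$ are $\overline A_j=a_jp_j^{r_j-1}$ and $\underline A_j=q_j\overline A_j$. For $r_j\le1$, put $\overline A_j=\infty$. The first-order condition for share $\sigma$ at aggregate $A$ is
$$a_jr_j^{r_j}\sigma^{r_j-1}(1-\sigma)^{r_j}=A. \tag{1}$$
Define $k_j(A)$ as follows.

- If $r_j<1$, it is the root of (1) in $(0,1)$.
- If $r_j=1$, it is $\max\{0,1-A/a_j\}$.
- If $r_j>1$, it is the root in $[p_j,1)$ for $A\le\overline A_j$, and zero for $A>\overline A_j$.

**Fact 1 (Cornes and Hartley, 2005).** *Suppose that $j$'s opponents produce $Z>0$ in total.*

1. *A production $y>0$ is a best response if and only if $y/(y+Z)=k_j(y+Z)$.*
2. *Zero is a best response if and only if either $r_j>1$ and $Z\ge\underline A_j$, or $r_j=1$ and $Z\ge a_j$.*

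*The function $k_j$ tends to $1$ at zero and to $0$ at infinity, and strictly decreases while positive. It is continuous, except that for $r_j>1$ it drops from $k_j(\overline A_j)=p_j$ to zero.*

By (1), the effort behind the share $\sigma=k_j(A)$ is $r_j\sigma(1-\sigma)$. The corresponding production is $y_j(A):=Ak_j(A)=a_j(r_j\sigma(1-\sigma))^{r_j}$. Hence
$$k_j(A')\le\tfrac12\quad\Longrightarrow\quad y_j\text{ is nonincreasing on }[A',\infty). \tag{2}$$

### 3.2 The Balanced Point

The function $f$ is strictly convex and then strictly concave, with its inflection at $(\frac{r-1}{r+1})^q<\zeta$. Its tangent at $z_*$ is the line $\kappa z$, and $f(z_*)=p$. This has two consequences.

- $G$ vanishes at $0$ and $z_*$. It strictly increases up to a point $\hat z<\zeta$, and strictly decreases on $[\hat z,z_*]$.
- $V$ is continuous and convex, with $V(0)=1$ and $V=0$ on $[\kappa,\infty)$. For $0<b\le\kappa$, let $W(b)\ge z_*$ solve $f'(W)=b$. Then $W$ is decreasing, and $V'=-W$ on $(0,\kappa)$.

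Evaluating the supremum in $V$ at $z_*$ gives
$$V(b)\ge(\kappa-b)z_*. \tag{3}$$

Let $g(z)=zf'(z)=rf(z)(1-f(z))$. It increases on $[0,1]$ and satisfies $g(z)=g(1/z)$. For $c\in(0,\zeta]$, define $z_0(c)\le1$ by $g(z_0(c))=c\kappa$. Since $c\kappa\le g(z_*)$, we have $z_0(c)\le\min\{z_*,1/z_*\}\le\zeta$.

**Lemma 1.** *For $c,z\in(0,\zeta]$, the number $W(c\kappa z)-1/z$ has the sign of $z-z_0(c)$. In the interior of this square, $\partial_zH$ has that sign and $\partial_cH$ has the opposite sign. Also $H(c,z_0(c))=0$.*

**Lemma 2 (Balanced Point).** *There are $c_*\in(0,\zeta]$ and $0<z_-<\hat z<z_+\le\zeta$ with $z_-<z_0(c_*)<z_+$ and*
$$G(z_-)=G(z_+)=H(c_*,z_-)=H(c_*,z_+)=\varepsilon^*. \tag{4}$$
*Moreover, $\varepsilon^*<\gamma\le2\varepsilon^*\le c_*\kappa$ and $c_*\le1/z_*$.*

**Corollary 1.** *We have $0<\varepsilon^*(r)<\frac12$. As $r\to1$, $\varepsilon^*(r)=\Theta((r-1)^2)$. As $r\to\infty$, $\varepsilon^*(r)=\frac12-\frac{\ln r}r+O(\frac1r)$.*

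The proofs are in Appendix A. For $r=2$, solving (4) numerically gives $c_*\approx0.294$, $z_-\approx0.106$, $z_+\approx0.556$ and $\varepsilon^*\approx0.0419$, while $\gamma\approx0.0674$. No proof uses these decimals.

The following constants are used from now on:
$$s=f(z_-),\qquad \ell=f(z_+),\qquad \Delta=p-\ell>0,\qquad \sigma_*=f(1/z_0(c_*)).$$
They satisfy $1-\ell<\sigma_*<1-s$ and $r\sigma_*(1-\sigma_*)=c_*\kappa$.

## 4 The Impossible Regime: A Two-Contestant Lower Bound

For $c\in(0,\zeta]$, let $\mathcal G_c$ be the contest with $r_1=r_2=r$, $a_1=c^{-r}$ and $a_2=1$. Write the efforts as $x_1=cb_1$ and $x_2=b_2$, so that the productions are $b_1^r$ and $b_2^r$. The supremum of contestant 1's payoff is $V(cb_2)$, and that of contestant 2 is $V(b_1)$. Shares sum to one, so the total regret is
$$T(b_1,b_2)=\bigl[V(b_1)+cb_1\bigr]+\bigl[V(cb_2)+b_2\bigr]-1. \tag{5}$$
Since $W\ge z_*\ge c$, the first bracket is nonincreasing on $[0,\kappa]$ and increasing afterwards. At $(b_1,b_2)=(\kappa,\kappa z)$, the regrets are $R_1=H(c,z)$ and $R_2=G(z)$.

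**Theorem 1 (Lower Bound).** *The contest $\mathcal G_{c_*}$ has no $\varepsilon$-PNE for any $\varepsilon<\varepsilon^*(r)$. For each such $\varepsilon$ and each $n\ge2$, some contest with $n$ contestants of elasticity $r$ has no $\varepsilon$-PNE.*

*Proof.* Let $c=c_*$. We show that every profile has $R_2\ge\varepsilon^*$ or $T\ge2\varepsilon^*$.

The function $T(\kappa,\cdot)$ is convex, and by (4) it equals $2\varepsilon^*$ at $\kappa z_-$ and $\kappa z_+$. If $b_2\notin(\kappa z_-,\kappa z_+)$, then $T(b_1,b_2)\ge T(\kappa,b_2)\ge2\varepsilon^*$. So assume $\kappa z_-<b_2<\kappa z_+$.

**Case 1: $b_1\ge\kappa$.** Then $R_2=b_2-f(b_2/b_1)\ge G(b_2/\kappa)\ge\varepsilon^*$.

**Case 2: $b_2/z_+\le b_1<\kappa$.** The ratio $z=b_2/b_1$ lies in $(z_-,z_+]$. By (3), $V(b_1)\ge(\kappa-b_1)z$. Therefore
$$R_2=V(b_1)-f(z)+b_1z\ge G(z)\ge\varepsilon^*.$$

**Case 3: $b_1<b_2/z_+$.** On $(0,\kappa)$,
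$$\frac{d}{dt}T(t,tz_+)=\bigl(z_+-W(t)\bigr)+c\bigl(1-z_+W(ctz_+)\bigr)\le0.$$
Indeed, $W(t)\ge z_*\ge z_+$, and $W(ctz_+)\ge W(c\kappa z_+)>1/z_+$ by Lemma 1. It follows that
$$T(b_1,b_2)\ge T(b_2/z_+,b_2)\ge T(\kappa,\kappa z_+)=2\varepsilon^*.$$

For $n>2$, add contestants of elasticity $r$ and efficiency $\delta$. Suppose that $\varepsilon$-PNEs exist along a sequence $\delta\to0$. Efforts in them are at most $2$. So the added production vanishes, and we may assume that $(b_1,b_2)$ converges.

If the limit is nonzero, the payoffs of the first two contestants converge, as do their payoffs from each positive deviation. The limit is then an $\varepsilon$-PNE of $\mathcal G_{c_*}$, which is impossible. If the limit is zero, both can obtain payoffs tending to one by deviating, while their current payoffs sum to at most one. This contradicts $\varepsilon<1/2$. ∎

## 5 The Guaranteed Regime: No Contest Is Worse

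### 5.1 A Profile with One Dissatisfied Contestant

For a set $S$ of contestants, write $F_S=\sum_{j\in S}k_j$.

**Lemma 3 (Sweep).** *Either the contest has a PNE, or there are a contestant $i$ with $r_i>1$, called the pivot, and a set $S\not\ni i$ with the following properties. Put $B=\underline A_i$ and $Y(A)=\sum_{j\in S}y_j(A)$.*

1. *Every $j\notin S$ has $r_j>1$ and $\underline A_j\le B$.*
2. *$Y(B)<B<Y(r_iB)$.*

*Proof.* Start with $S=\{j:r_j\le1\}$. Visit the other contestants in nonincreasing order of $\overline A_j$. Add $j$ to $S$ if the current set satisfies $F_S(\overline A_j)\le q_j$, and reject $j$ otherwise.

The final set is nonempty. Let $\overline A_S=\min_{j\in S}\overline A_j$. The function $F_S$ starts at $|S|$ and is continuous up to $\overline A_S$. There it is at most $1$, by the last acceptance test. If $\overline A_S=\infty$, it tends to zero instead. So for $|S|\ge2$ there is $A_S\le\overline A_S$ with $F_S(A_S)=1$. For $|S|=1$, put $A_S=0$. In both cases $F_S<1$ on $(A_S,\infty)$.

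If $A_S\ge\underline A_j$ for every rejected $j$, Fact 1 gives a PNE with aggregate $A_S$. Otherwise let $i$ be a rejected contestant with the largest $\underline A_i$. Then $B>A_S$, so $Y(B)<B$. The rejection of $i$ gives $F_S(r_iB)>q_i$, which means $Y(r_iB)>B$. ∎

Fix such $i$ and $S$. At an aggregate $A\in[B,r_iB]$, *prescribe* production $A-B$ to the pivot, $y_j(A)$ to each $j\in S$, and zero to everyone else. In any profile with aggregate $A$, a contestant other than the pivot who follows the prescription best responds exactly.

The prescribed productions sum to $A$ exactly when $Y(A)=B$. Call such an $A$ a *crossing*. The function $Y$ is left-continuous, and its only discontinuities are finitely many downward jumps. Hence
$$A'<A''\ \text{ and }\ Y(A')\le B\le Y(A'')\quad\Longrightarrow\quad[A',A'']\text{ contains a crossing}. \tag{6}$$

**Lemma 4 (Regret of the Pivot).** *Suppose that the pivot's opponents produce exactly $B$ and its share is $\pi\in[0,p_i]$. Its regret is at most $\gamma$. If $\pi\le s$ or $\pi\ge p_i-\Delta$, its regret is at most $\varepsilon^*$.*

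The proof is in Appendix B.1. This lemma already settles the total regret.

**Theorem 2 (Total Regret).** *Every contest with elasticities at most $r$ has a pure profile in which one contestant has regret at most $\gamma(r)$ and all others have regret zero. In $\mathcal G_{\hat z}$, every pure profile has total regret at least $\gamma(r)$.*

*Proof.* If there is no PNE, Lemma 3 and (6) give a crossing $A\in[B,r_iB]$. The pivot's share there is $1-B/A\le p_i$, so Lemma 4 applies.

For the lower bound, the first bracket in (5) is at least $c\kappa$. The second is at least $f(1/c)=1-f(c)$, by the definition of $V$. So $T\ge G(c)$, which equals $\gamma$ at $c=\hat z$. ∎

### 5.2 Sharing the Regret with a Leader

To pass from $\gamma$ to $\varepsilon^*$, we move the aggregate away from the crossing and let a second contestant absorb the imbalance. We first bound what this costs that contestant.

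Suppose that $j$ produces $y_j(A_0)>0$, and let $\sigma=k_j(A_0)$. Its effort is then $r_j\sigma(1-\sigma)$. If the actual aggregate is $A_0/\theta$, its share is $\theta\sigma$. A deviation to share $\pi\in(0,1)$ multiplies its production by $M=\operatorname{odds}(\pi)/\operatorname{odds}(\theta\sigma)$ and its effort by $M^{1/r_j}$. For every $M>0$, the quantity $\rho(M^{1/\rho}-1)$ is nonincreasing in $\rho$. So the gain from the deviation is at most
$$\Gamma(\sigma,\theta,\pi)=\pi-\theta\sigma-r\sigma(1-\sigma)\bigl(M^{1/r}-1\bigr).$$

Let $\Phi(\sigma,\theta)$ be the maximum of $\Gamma$ over $\pi$ in the closed interval between $\theta\sigma$ and $\sigma$. If $\theta\sigma=f(1/z)$ and $\pi=f(w)$, then $M^{1/r}=wz$. The definition of $V$ therefore gives
$$r\sigma(1-\sigma)=c\kappa\ \text{ and }\ \theta\sigma=f(1/z)\quad\Longrightarrow\quad\Phi(\sigma,\theta)\le H(c,z). \tag{7}$$

The next lemma lets us compare $j$ with a contestant who faces the pivot alone. The one after it handles the deviation to zero effort. Their proofs are in Appendices B.2 and B.3.

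**Lemma 5 (Monotonicity).** *For fixed $\theta>0$, the function $\Phi(\sigma,\theta)$ is nondecreasing in $\sigma$ on $\frac12\le\sigma<\min\{1,1/\theta\}$.*

**Lemma 6 (Exit).** *Let $r_i,r_j\in(1,r]$ and $\overline A_j\ge r_iB$. Suppose that $j$ produces $tB$ with $t\ge p_j/\sigma_*$, and has share $t(q_i+\Delta)$. Then $j$'s effort exceeds its share by at most $\varepsilon^*$.*

**Theorem 3 (Matching Upper Bound).** *Every contest with elasticities at most $r$ has an $\varepsilon^*(r)$-PNE in which at most two contestants have positive regret.*

*Proof.* Assume that there is no PNE, and take $i,S,B,Y$ from Lemma 3.

**Step 1: Crossings that already suffice.** If $p_i-\Delta\le s$, any crossing works by Lemma 4. Otherwise put
$$A^-=\frac B{1-s},\qquad A^+=\frac B{q_i+\Delta},$$
so that $B<A^-<A^+<r_iB$. The pivot's prescribed shares at these aggregates are $s$ and $p_i-\Delta$.

If $Y(A^-)\ge B$, there is a crossing in $[B,A^-]$. If $Y(A^+)\le B$, there is one in $[A^+,r_iB]$. Either works by Lemma 4. We may thus assume $Y(A^-)<B<Y(A^+)$, and fix a crossing $A^\circ\in(A^-,A^+)$.

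**Step 2: The leader.** Since $Y(A^-)<Y(A^\circ)$, (2) shows that some $j\in S$ has $k_j(A^-)>1/2$. There is only one such $j$, because $F_S(A^-)<1$. Call it the *leader*.

By (2), the remaining production $D=Y-y_j$ is nonincreasing on $[A^-,\infty)$. Since $Y(r_iB)>Y(A^-)$, we get $y_j(r_iB)>0$. Thus $\overline A_j\ge r_iB$, and $y_j$ is positive and continuous on $[A^-,A^+]$. The numbers $y^\pm=B-D(A^\pm)$ are at most $B$ and satisfy
$$y_j(A^-)<y^-\le y_j(A^\circ)\le y^+<y_j(A^+). \tag{8}$$

Let $P^\pm$ be the profile in which the leader produces $y^\pm$ and everyone else follows the prescription at $A^\pm$. Its aggregate is $A^\pm$, and the pivot's opponents produce $B$. The pivot's regret is therefore at most $\varepsilon^*$, and only the leader can also have positive regret. It remains to bound the leader's regret in one of the two profiles.

**Step 3: If $B/A^\circ\ge\sigma_*$, use $P^-$.** By (8), there is a least $A_0\in(A^-,A^\circ]$ with $y_j(A_0)=y^-$. Put $\sigma=k_j(A_0)$ and $\theta=A_0/A^->1$. The minimality of $A_0$ and (2) imply $\sigma\ge1/2$.

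The production $y^-$ is a best response at aggregate $A_0$, and it now faces less opposition. It therefore earns a positive payoff, so any best response $y'$ is positive. Let $A'$ be the aggregate after this deviation, and $\pi=k_j(A')$ the new share.

If $y'\ge y^-$, then $\pi\ge\theta\sigma$. But then also $A'\ge A^-$, so $\pi\le k_j(A^-)<\theta\sigma$ by (8), a contradiction. Hence $y'<y^-$. This gives $A'<A_0$ and $\sigma\le\pi\le\theta\sigma$, so the leader's regret is at most $\Phi(\sigma,\theta)$.

Put $\bar\sigma=B/A_0$. Then $\sigma\le\bar\sigma$, $\sigma_*\le\bar\sigma<1-s$ and $\theta\bar\sigma=1-s=f(1/z_-)$. Define $c$ by $c\kappa=r\bar\sigma(1-\bar\sigma)$, so that $c\le c_*$ and $z_0(c)>z_-$. Lemma 5, (7) and Lemma 1 give
$$\Phi(\sigma,\theta)\le\Phi(\bar\sigma,\theta)\le H(c,z_-)\le H(c_*,z_-)=\varepsilon^*.$$

**Step 4: If $B/A^\circ<\sigma_*$, use $P^+$.** Choose $A_0\in[A^\circ,A^+)$ with $y_j(A_0)=y^+$. Put $\sigma=k_j(A_0)$, $\theta=A_0/A^+<1$ and $t=y^+/B\le1$. Since $y_j(A^+)>y_j(A_0)$, (2) gives $\sigma>1/2$. We also have
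$$\sigma=\frac{tB}{A_0}<t\sigma_*,\qquad \theta\sigma_*>\frac B{A^+}=q_i+\Delta\ge1-\ell. \tag{9}$$

Suppose first that the leader has a positive best response. The argument of Step 3, with the inequalities reversed, places its share in $[\theta\sigma,\sigma]$. By (9), $\theta\sigma_*=f(1/z)$ for some $z\in(z_0(c_*),z_+)$. The regret is then at most
$$\Phi(\sigma,\theta)\le\Phi(\sigma_*,\theta)\le H(c_*,z)\le H(c_*,z_+)=\varepsilon^*.$$

Suppose instead that zero is a best response. Since $k_j(A^+)>0$ and the opponents produce less than $A^+$, Fact 1 forces $r_j>1$. Then $\sigma\ge p_j$, so $t\ge p_j/\sigma_*$ by (9). The leader's share is $y^+/A^+=t(q_i+\Delta)$, and its regret is its effort minus this share. Lemma 6 bounds the regret by $\varepsilon^*$. ∎

### 5.3 A Polynomial-Time Algorithm

The construction needs one sweep, with $O(n^2)$ share evaluations. After that it needs either one bisection or a comparison of $P^-$ and $P^+$. Appendix C carries this out in finite precision, under the bounded-parameter assumption of He et al. (2024).

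**Theorem 4 (Computation).** *Fix a rational $r>1$ and a constant $C\ge1$. Given rational parameters $a_i\in[1/C,C]$ and $r_i\in[1/C,r]$, and a rational $\eta\in(0,1)$, an $(\varepsilon^*(r)+\eta)$-PNE can be computed in time polynomial in the input length and $\log(1/\eta)$.*

The theorem does not assume that a PNE exists. It allows any number of medium elasticities, and these may be arbitrarily close to one.

## 6 Discussion

The existence assumption in the FPTAS of He et al. (2024) cannot be dropped at any accuracy below $\varepsilon^*(r)$. Above that accuracy it is unnecessary, and the number of medium-elasticity contestants no longer obstructs efficient computation. This is consistent with their hardness result, which concerns exponentially small errors. Two further consequences follow.

- **No elasticity cap.** By Corollary 1, every Tullock contest has a $\frac12$-PNE, and no smaller constant works for all contests.
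- **Subsidies.** Suppose that an organizer pays each contestant a bonus for playing a prescribed effort. The profile becomes an equilibrium exactly when each bonus covers the corresponding regret. By Theorem 2, the worst-case budget is $\gamma(r)$, and one recipient suffices. For elasticities up to two, this is about $6.7\%$ of the prize.

Our results concern additive regret. We leave open the corresponding threshold for multiplicative approximation, where no contestant may make a loss.

# Appendix

Appendix A establishes the properties of the threshold. Appendix B proves the three comparison lemmas. Appendix C treats finite precision.

## A Structural Properties of the Threshold

### A.1 Proof of Lemma 1

Write $W=W(c\kappa z)$. If $1/z<z_*$, then both $W>1/z$ and $z>z_0(c)$ hold. Otherwise $W$ and $1/z$ both lie where $f'$ decreases. In that case $W-1/z$ has the sign of
$$f'(1/z)-c\kappa z=z\bigl(g(z)-c\kappa\bigr),$$
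which is the sign of $z-z_0(c)$. At $z=z_0(c)$ we get $W=1/z$, and hence $H=0$.

Differentiation gives
$$\partial_cH=\kappa(1-zW),\qquad z\,\partial_zH=g(z)-g(W).$$
For $z<\zeta$ we have $z<1$ and $z<W$. So $g(z)-g(W)$ has the sign of $W-1/z$. ∎

### A.2 Proof of Lemma 2

**Choosing $c_*$.** Let $h_-(c)$ and $h_+(c)$ be the minima of $\max\{G(z),H(c,z)\}$ over $[0,\hat z]$ and $[\hat z,\zeta]$, respectively. Both are continuous. Since $H(0,z)=f(z)$, we have $h_-(0)=0<h_+(0)$.

Next, $H(\zeta,\zeta)=G(\zeta)$: both equal $0$ if $r\le2$, and $\kappa-\frac12$ if $r>2$. Thus $h_+(\zeta)\le G(\zeta)$. We also have $h_-(\zeta)\ge G(\zeta)$. This is immediate for $r\le2$. For $r>2$ we have $z_*>1$, and (3) gives
$$G(z)+H(1,z)=\kappa z+V(\kappa z)+\kappa-1\ge2\kappa-1=2G(1).$$
So some $c_*\in(0,\zeta]$ has $h_-(c_*)=h_+(c_*)=:h$. Let $z_-$ and $z_+$ be corresponding minimizers.

**The four values agree.** We have $h>0$, because $H(c_*,0)=c_*\kappa>0$ and $G>0$ on $(0,\hat z]$. Points near $z_0(c_*)$ show that $h<\gamma$. In particular, $z_\pm\ne\hat z$.

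If $H>G$ at a minimizer, a small move towards $z_0(c_*)$ would lower the maximum. If $G>H$, a small move away from $\hat z$ would lower it. The latter move is blocked only at $0$ and $\zeta$, and at both points $H\ge G$. At $\zeta$ this follows from Lemma 1, which gives $H(c_*,\zeta)\ge H(\zeta,\zeta)$. Therefore $G=H=h$ at both minimizers. It follows that $z_->0$ and, by Lemma 1, that $z_-<z_0(c_*)<z_+$.

**The common value is $\varepsilon^*$.** By construction, $\varepsilon^*\ge h$. For the converse, we exhibit for each $c>0$ a point $z$ with $\max\{G(z),H(c,z)\}\le h$. If $z_0(c)\notin(z_-,z_+)$, take $z=z_0(c)$. Otherwise, by Lemma 1, take $z_-$ when $c\le c_*$ and $z_+$ when $c\ge c_*$.

**The inequalities.** Consider
$$G(z)+H(c,z)=\kappa z+V(c\kappa z)+c\kappa-1.$$
Since $V(c\kappa z)\ge f(1/c)-\kappa z$, this sum is at least $G(c)$. Taking $c=\hat z$ gives $2\varepsilon^*\ge\gamma$.

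For $c=c_*$, the sum is convex in $z$ and equals $2\varepsilon^*$ at $z_\pm$. Its value $c_*\kappa$ at zero is therefore at least $2\varepsilon^*$. Its derivative $\kappa(1-c_*W(c_*\kappa z))$ vanishes somewhere in $(z_-,z_+)$, so $c_*\le1/z_*$. ∎

### A.3 Proof of Corollary 1

Lemma 2 gives $0<\gamma\le2\varepsilon^*\le c_*\kappa<1$. Uniformly in $\omega\in(0,1]$, as $r\to1$,
$$G(z_*\omega)=p\Bigl(\omega-\frac{\omega^r}{q+p\omega^r}\Bigr)=(r-1)^2\,\omega(\omega-1-\ln\omega)+O\bigl((r-1)^3\bigr).$$
So $\gamma$, and with it $\varepsilon^*$, is $\Theta((r-1)^2)$. For $r\ge2$,
$$\frac\kappa{z_*}-q=G(1/z_*)\le2\varepsilon^*\le\frac\kappa{z_*}.$$
Finally, $\kappa/z_*=p(r-1)^{-2/r}=1-\frac{2\ln r}r+O(\frac1r)$. ∎

## B The Comparison Lemmas

### B.1 Proof of Lemma 4

Against production $\underline A_i$ the best payoff is zero, so the regret is effort minus share. It vanishes at $\pi=0$. For $\pi>0$, the pivot produces $\underline A_i\operatorname{odds}(\pi)$, and its regret is $E(\pi,p_i)$, where
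$$E(\pi,t)=t\mu^{1-t}-\pi,\qquad \mu=\frac{\operatorname{odds}(\pi)}{\operatorname{odds}(t)},\qquad 0<\pi\le t<1.$$
Also $E(f(z),p)=G(z)$. So $E(\pi,p)\le\gamma$ always, and $E(\pi,p)\le\varepsilon^*$ for $\pi\notin(s,\ell)$.

Write $\bar t=1-t$ and $\mu=e^{-\lambda}$ with $\lambda\ge0$. Then
$$\partial_tE=t\lambda\mu^{\bar t},\qquad \partial_\pi E=\mu^{\bar t}\,\frac{(\bar t+t\mu)^2}{\mu}-1.$$
The first derivative is nonnegative, so $E(\pi,p_i)\le E(\pi,p)$. This proves the bound $\gamma$ and the case $\pi\le s$.

For the remaining case, use $e^{-\lambda}\ge1-\lambda$ and then compare power series:
$$\begin{aligned}e^{\bar t\lambda}(1+\partial_tE+\partial_\pi E)&=t\lambda+\bar t^2e^\lambda+2t\bar t+t^2e^{-\lambda}\\&\ge1+\bar t\lambda+\bar t^2(e^\lambda-1-\lambda)\ \ge\ e^{\bar t\lambda}.\end{aligned}$$
Thus $\partial_tE+\partial_\pi E\ge0$, and $E(\pi,p_i)\le E(\pi+p-p_i,\,p)$. If $\pi\ge p_i-\Delta$, then $\pi+p-p_i\in[\ell,p]$, so the right side is at most $\varepsilon^*$. ∎

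### B.2 Proof of Lemma 5

The function $\Phi(\cdot,\theta)$ is continuous and nonnegative. It suffices to show that its lower right Dini derivative is nonnegative everywhere. This is clear where $\Phi=0$.

Suppose $\Phi>0$, and let $\pi$ be a maximizer. Then $\pi\ne\theta\sigma$. We have
$$\partial_\pi\Gamma=1-\frac{\sigma(1-\sigma)M^{1/r}}{\pi(1-\pi)}.$$
At $\pi=\sigma$ this equals $1-M^{1/r}$, so moving from $\sigma$ towards $\theta\sigma$ increases $\Gamma$. The maximizer is therefore interior. It satisfies $\sigma(1-\sigma)M^{1/r}=\pi(1-\pi)$, and it remains admissible when $\sigma$ changes slightly. It is now enough to show $\partial_\sigma\Gamma\ge0$ at this fixed $\pi$.

Using $\partial_\sigma\ln M=-1/(\sigma(1-\theta\sigma))$ and $r(M^{1/r}-1)\ge\ln M$, we obtain
$$\begin{aligned}\sigma\,\partial_\sigma\Gamma&=\sigma(2\sigma-1)\,r(M^{1/r}-1)+\frac{\pi(1-\pi)}{1-\theta\sigma}-\theta\sigma\\&\ge\int_{\theta\sigma}^{\pi}\left[\frac{\sigma(2\sigma-1)}{t(1-t)}-\frac{2t-1}{1-\theta\sigma}\right]dt.\end{aligned}$$
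If $\theta<1$, then $\theta\sigma\le t\le\sigma$ throughout the integral, and
$$\frac{\sigma(2\sigma-1)}{t(1-t)}\ge\frac{2\sigma-1}{1-\theta\sigma}\ge\frac{2t-1}{1-\theta\sigma}.$$
If $\theta>1$, both inequalities reverse, and so does the orientation of the integral. In both cases the integral is nonnegative. ∎

### B.3 Proof of Lemma 6

We first need an inequality about the balanced point. Put $\alpha=z_+^r=\operatorname{odds}(\ell)\le1$.

**Lemma 7.** $\alpha\sigma_*\le p$.

*Proof.* We may assume $\alpha>p$. Put
$$\omega=\frac{z_+}{z_*}<1,\qquad \mu=\omega^r=\frac{\alpha q}p>q,\qquad \xi=\frac{r(1-\omega)}{1-\mu}.$$
Then $\varepsilon^*=p\omega-\ell$, $\ell=\alpha/(1+\alpha)$ and $p=\alpha/(\alpha+\mu)$. We derive three estimates.

First, Lemma 2 gives $G(z_*\omega^2)\le2\varepsilon^*$, that is, $p\omega^2-\frac{\alpha\mu}{1+\alpha\mu}\le2p\omega-2\ell$. Rearranging,
$$p(1-\omega)^2\le p-\frac{2\alpha}{1+\alpha}+\frac{\alpha\mu}{1+\alpha\mu}=\frac{p(1-\mu)^2(1-\alpha)}{(1+\alpha)(1+\alpha\mu)}.$$
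Since $\alpha\mu\ge pq$, this gives
$$1-\alpha\ge(1+\alpha)(1+pq)\,q^2\xi^2. \tag{10}$$

Second, $\alpha>p$ gives $\ell>p/(1+p)$, so $\varepsilon^*\le p^2/(1+p)$. Hence
$$(1+pq)\bigl[(1+\alpha)(1-2q\varepsilon^*)+q\bigr]\ge2(1+pq)(1-p^2q)=2+2pq^2(1-p^2)\ge2. \tag{11}$$

Third, $1/\xi$ is the mean of $t^{r-1}$ over $[\omega,1]$. The weighted AM–GM inequality gives $t^{r-1}\le q+pt^r$. By convexity, the mean of $t^r$ is at most $(1+\mu)/2$. So $1/\xi\le1-p(1-\mu)/2$, and $\xi-1/\xi\ge2-2/\xi\ge p(1-\mu)$. Multiplying by $\xi$,
$$\xi^2\ge1+p(1-\mu)\xi=r(1-p\omega). \tag{12}$$

By Lemma 2, $r(1-\sigma_*)\ge r\sigma_*(1-\sigma_*)=c_*\kappa\ge2\varepsilon^*$. Also $2\varepsilon^*=2p\omega-1+\frac{1-\alpha}{1+\alpha}$. Combining these with (10)–(12),
$$\begin{aligned}r(1-\alpha\sigma_*)-1&\ge r(1-\alpha)+2\alpha\varepsilon^*-1\\&=(1-\alpha)\Bigl(r-2\varepsilon^*+\frac1{1+\alpha}\Bigr)-2(1-p\omega)\\&\ge2q\xi^2-2(1-p\omega)\ \ge\ 0.\end{aligned}$$
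This says that $\alpha\sigma_*\le1-q=p$. ∎

*Proof of Lemma 6.* Write $j$'s effort as $p_jw$. Its production is $tB=p_j\overline A_jw^{r_j}$. Since $\overline A_j\ge r_iB$, we get $tq_i\ge p_jw^{r_j}$. We must bound
$$L=p_jw-tq_i-t\Delta.$$
If $w\ge1$, then $L\le0$. So let $w<1$, which gives $w^{r_j}\ge w^r$.

Put $\tau=p/\sigma_*$ and $v=(r-1)w^r$. By Lemma 7, $\tau\ge\max\{p,\alpha\}$. Using $q_i\ge q$ and $pt/p_j\ge\tau$,
$$\frac p{p_j}L\le pw-\max\{pw^r,q\tau\}-\tau\Delta=\kappa v^q-q\max\{v,\tau\}-\tau\Delta.$$
The right side increases in $v$ up to $\tau$. Beyond $\tau$ its derivative is $q(\kappa v^{-p}-1)\le0$, because $\kappa\le p^p$ and $v\ge p$. Since $q+\Delta=1-\ell$, we conclude that
$$\frac p{p_j}L\le\psi(\tau),\qquad\text{where }\psi(v)=\kappa v^q-(1-\ell)v.$$

The function $\psi$ is concave, and $\psi(\alpha)=\kappa z_+-\ell=\varepsilon^*$. Since $G'(z_+)\le0$, we have $\kappa z_+\le g(z_+)\le r\ell$. Hence $\alpha\psi'(\alpha)=q\kappa z_+-\ell\le0$. As $\tau\ge\alpha$, it follows that $\psi(\tau)\le\varepsilon^*$. Finally, $L\le(p_j/p)\,\varepsilon^*\le\varepsilon^*$. ∎

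## C Proof of Theorem 4

Let $N$ be the input length plus $\log(1/\eta)$. Constants may depend on $r$ and $C$. We work with a sufficiently small tolerance $\nu=2^{-\operatorname{poly}(N)}$.

**Thresholds.** For each $r_j>1$, multiply $a_j$ by a factor in $1\pm\eta/100$ so that $\overline A_j$ becomes a rational of polynomial length. This changes every regret by less than $\eta/4$. All entry and exit thresholds are now rational.

Since $r$ is rational, $\varepsilon^*$, $s$ and $\Delta$ are first-order definable over the real field. They are therefore fixed algebraic numbers. So $A^\pm$ can be approximated, and compared exactly with each other and with the thresholds, in polynomial time.

**Shares.** By (1), where $k_j$ is positive we have
$$\left|\frac{d\ln A}{dk_j}\right|=\frac{r_j}{1-k_j}-\frac{r_j-1}{k_j}.$$
This is at least $1$ if $r_j\le1$, and at least $r_j(r_j-1)$ otherwise. So bisection evaluates $k_j(A)$ to accuracy $\nu/n$ in polynomial time.

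All relevant aggregates lie between a positive constant and $O(n)$. For $[B,r_iB]$ this follows from the formulas for the thresholds. For a root $A_S>0$, it holds because some member of $S$ has share at most $1/2$ and all efforts are at most one. On this range, $Y$ and $F_S$ are each the sum of a $2^{\operatorname{poly}(N)}$-Lipschitz function and a nonincreasing step function.

**Stability.** Let $U_j(Z)$ be $j$'s best payoff against production $Z$. It is nonincreasing, and $1/(4Z_0)$-Lipschitz on $[Z_0,\infty)$. Producing $\sqrt Z$ shows that
$$1-U_j(Z)\le\sqrt Z+(\sqrt Z/a_j)^{1/r_j}.$$
So $U_j$ is Hölder continuous with a constant exponent. On bounded sets, effort and production are also Hölder functions of each other. Shares are Lipschitz when the aggregate is bounded away from zero. Consequently, an error of $\operatorname{poly}(n)\,\nu$ in efforts, in productions, or between the intended and the actual aggregate changes each regret by at most $\operatorname{poly}(n)\,\nu^{\Omega(1)}$. We choose $\nu$ so that the total effect is below $\eta/4$.

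**The sweep.** Accept $j$ only when $F_S(\overline A_j)\le q_j$ is certified, and reject only when $F_S(\overline A_j)>q_j-\nu$. The proof of Lemma 3 is unchanged, except that it now gives $Y(r_iB)>B-O(\nu)$.

**The remaining tests.** The later steps compare $Y(A)$ with $B$ at $A\in\{B,A^-,A^+,r_iB\}$. If the two agree within $O(\nu)$, return the prescription at that aggregate. It works by Lemma 4 and stability. Otherwise the comparison is decided correctly, and we follow the exact proof to one of three outcomes.

1. Nobody was rejected, or $Y(B)>B$. Bisection finds $A\le\overline A_S$ with $|F_S(A)-1|\le\nu$, and with $A\ge B$ if somebody was rejected. Return the productions $y_j(A)$ for $j\in S$ and zero for the others.
2. Step 1 of Theorem 3 supplies an interval. Bisect it, keeping $Y<B$ at the left end and $Y>B$ at the right end. Since $Y$ has no upward jumps, polynomially many steps reach a point with $|Y-B|\le\nu$. Return the prescription there.
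3. We have $Y(A^-)<B<Y(A^+)$. Form $P^-$ and $P^+$ with each $j\in S$ as a candidate leader, truncating negative productions at zero. Evaluate all regrets to accuracy $\eta/8$ and return the best profile. Each evaluation is a one-dimensional concave maximization; for $r_j>1$ it is taken over shares at least $p_j$ and compared with zero.

In each outcome, the returned profile is an $(\varepsilon^*+\eta)$-PNE of the original contest. ∎
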